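# Sharp stability and generalization rates for noisy gradient dynamics with dataset-dependent diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SDE $dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t$, which models SGD with learning rate $\eta$ and batch size $b$. For gradient-covariance noise, Morlando bounded its generalization gap by $O(n^{-1/2})$ and asked whether $O(n^{-1})$ holds. We strengthen his stability theorem. If the coefficients and the test function have $\alpha$-Hölder derivatives, a change of diffusion costs $O(\beta^{1-\alpha}\tau^\alpha)$, where $\beta$ and $\tau$ are the Bures and trace-norm distances between the covariances. The estimate is dimension-free, needs no ellipticity, and is uniform in time whenever the contraction rate is positive. We deduce that, for regularized convex losses whose Hessian has modulus of continuity $\omega$, the worst-case gap has exact order $n^{-1}\big(1+\sqrt{hr}\,\omega(\sqrt{h/r})\big)$, where $h=\eta/b$ and $r=\min(d,n)$. The answer to the question is therefore positive for Lipschitz Hessians and negative under the original assumptions.

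**Keywords:** Algorithmic stability; diffusion approximation of SGD; degenerate diffusions; Bures distance.

**AMS Subject Classification 2010:** 60H10, 60H35, 90C31.

## 1 Introduction

A learning algorithm generalizes when no single sample has much influence on its output [5]. For stochastic gradient descent (SGD) on smooth strongly convex problems, Hardt, Recht and Singer [11] showed that this influence is $O(1/n)$ at all times. SGD is often replaced by the stochastic modified equation of Li, Tai and E [16], whose diffusion is determined by the empirical gradient covariance. Morlando [17] studied the stability of this equation by synchronous coupling. His generalization bound has order $n^{-1/2}$ in general. It improves, at best to $\sqrt d/n$, when the covariance is uniformly non-degenerate, which requires $d<n$ and comes with a step-size condition of order $1/d$. He left open whether another coupling yields the rate $1/n$ of SGD.

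Two neighboring groups of results do not settle this question. The first concerns noisy algorithms that retain random mini-batches. Farghly and Rebeschini [8] and Zhu, Gürbüzbalaban, Raj and Şimşekli [19] prove time-uniform stability with additive noise. Huh and Rebeschini [12] treat label noise, with constants polynomial in $d$. In these works the differing sample is rarely drawn, whereas in the modified equation it acts at every instant.

The second group concerns perturbations of diffusions. Alfonsi, Jourdain and Kohatsu-Higa [1] control Wasserstein distances by differences of covariances. Konakov, Kozhina and Menozzi [13] compare transition densities, and Birrell [4] obtains time-uniform bounds that are linear in the difference of the diffusion coefficients. These results assume uniform ellipticity, which the gradient covariance cannot have when $d\ge n$. The weak-error method of Talay and Tubaro [18], used for SGD over long times in [9], allows degenerate noise but requires several derivatives of the coefficients.

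This paper has three contributions.

1. Theorem 1 strengthens the main theorem of [17]. Part (a) contains that theorem, in a stronger metric and with a smaller constant. Part (b), the principal new estimate, converts any modulus of continuity of the derivatives of the coefficients and the test function into a smaller diffusion-mismatch term.
2. Corollaries 1–3 bound stability and generalization for gradient-covariance noise without convexity or non-degeneracy. For $\alpha$-Hölder Hessians the gap is $O(\min(d,n)^{(1-\alpha)/2}/n)$. For regularized logistic regression it is $O(1/n)$ in every dimension.
3. Theorem 2 gives a matching lower bound, simultaneously in the sample size, the dimension, the noise level and the modulus of the Hessian. In particular, no coupling can improve the dimension-free rate $n^{-1/2}$ under the assumptions of [17].

Part (a) uses the known idea of optimizing the correlation between the driving noises; see [3]. Part (b) starts from the backward equation, as in [18], but the Hessian of its solution admits no adequate pointwise bound. We split this Hessian by Krein's extension theorem [14]. We then control its large part by resampling the noise along exactly those directions in which it is large. Partial resampling with deterministic weights was used for backward SDEs by Geiss and Ylinen [10], and our energy inequalities follow the pattern of the a priori estimates in [7]. All the theorems concern the SDE, and they are uniform in time only when the contraction rate is positive.

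## 2 Setting and assumptions

We follow the notation of [17]. A dataset $S=(z_1,\dots,z_n)$, $n\ge2$, has entries in a space $\mathscr Z$ carrying a distribution $\mathscr D$. The loss is a measurable function $l(w,z)=l_0(w,z)+\frac{\mu_0}2\|w\|^2$, with $w\in\mathbb R^d$ and $\mu_0\ge0$. The empirical and population risks are $\hat R_S$ and $R$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

Consider the equation

$$dw_t=-F(w_t)\,dt+\sigma(w_t)\,dB_t,\qquad \sigma:\mathbb R^d\to\mathbb R^{d\times m}.\tag{1}$$

The model of [17] is $F=\nabla\hat R_S$, $\sigma=\sqrt\eta\,\Sigma_S$. The *gradient-covariance dynamics* is the case

$$F=\nabla\hat R_S,\qquad \sigma=\sqrt{h/n}\,[g_1-\bar g,\dots,g_n-\bar g],\qquad h=\eta/b,\tag{2}$$

where $g_j=\nabla l_0(\cdot,z_j)$ and $\bar g=\frac1n\sum_jg_j$. Any other factor of the same covariance gives the same law [17, Remark 3].

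The Bures distance $d_{\mathrm B}(C,C')$ between positive semidefinite matrices is the minimum of $\|N-N'\|_F$ over factors of equal size with $NN^\top=C$ and $N'N'^\top=C'$. It is a metric. For any two such factors it equals $\min_O\|N-N'O\|_F$, where $O$ ranges over orthogonal matrices; see [2].

**Definition 1 (Modulus).** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(s)/s$ is nonincreasing. The derivative of a Lipschitz map $\Phi$ *has modulus $\omega$* if $\|D\Phi(x)-D\Phi(y)\|\le\omega(\|x-y\|)$ for all distinct $x,y$ in a set of full measure. For matrix-valued $\Phi$, the operator norm of $D\Phi$ refers to $\|\cdot\|_F$ on the target.

Every modulus satisfies

$$\omega(\varepsilon)\min(1,s/\varepsilon)\le\omega(s)\le\omega(\varepsilon)\max(1,s/\varepsilon).\tag{3}$$

### 2.1 Assumptions

**Assumption 1 (Coefficients).**

- **(A1)** $F$ is globally Lipschitz, and $\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2$ for some $\mu\in\mathbb R$.
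- **(A2)** $\|\sigma(x)-\sigma(y)\|_F\le L\|x-y\|$.

We put

$$\kappa=\mu-\tfrac12L^2,\qquad\varphi_\kappa(t)=\int_0^te^{-\kappa s}\,ds.$$

With $L=\sqrt\eta\,L_\Sigma$, this is the contraction rate of [17].

**Assumption 2 (Loss).** The following hold for every $z$.

- **(B1)** $l_0(\cdot,z)$ is $C^1$, and its gradient is bounded by $\rho>0$ and $\ell_0$-Lipschitz. Moreover $l_0(0,\cdot)$ is $\mathscr D$-integrable.
- **(B2)** $\nabla l(\cdot,z)$ satisfies (A1) with constant $\mu$.
- **(B3)** $\nabla^2l_0(\cdot,z)$ has modulus $\omega$.

**Remark 1 (On the moduli).** Constant moduli are allowed, so the derivative of every Lipschitz map has a modulus. In particular, (B1) implies (B3) with $\omega\equiv2\ell_0$. Condition (B2) is equivalent to (A1) for all datasets. Assumption 2 thus describes the class used in [17] for (2), and $\omega$ records any further regularity.

The first result measures the effect of removing one sample from (2). Let $\bar g^i$ be the mean of the $g_j$ with $j\ne i$, and set $F^i(w)=\bar g^i(w)+\mu_0w$. Let $\sigma^i$ have $j$-th column $\sqrt{h/n}\,(g_j-\bar g^i)$ for $j\neq i$, and $i$-th column zero. The pair $(F^i,\sigma^i)$ does not depend on $z_i$.

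**Proposition 1.** *Let Assumption 2 hold and let $(F,\sigma)$ be given by (2).*

*(i) Both $(F,\sigma)$ and $(F^i,\sigma^i)$ satisfy Assumption 1 with constants $\mu$ and $L=\ell_0\sqrt h$. The derivative $DF$ has modulus $\omega$, while $D\sigma$ and $D\sigma^i$ have modulus $\sqrt h\,\omega$.*

*(ii) Put $C=\sigma\sigma^\top$ and $C^i=\sigma^i(\sigma^i)^\top$. Let $P(w)$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $\sigma(w)$. At every point,*

$$\|F-F^i\|\le\frac{2\rho}n,\qquad\|C-C^i\|_1\le\frac{4h\rho^2}n,\qquad d_{\mathrm B}(C,C^i)^2\le\frac{4h\rho^2}n\,P_{ii}.$$

*The leverage scores $P_{ii}$ lie in $[0,1]$ and have sum at most $\min(d,n)$.*

*Proof.* (i) Let $\mathbf G=[g_1,\dots,g_n]$ and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The vector $u=\sqrt{n/(n-1)}\,\Pi e_i$ has norm one, and $\Pi-uu^\top$ is the orthogonal projection onto $\{x:x_i=0,\ \sum_jx_j=0\}$. Hence

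$$\sigma=\sqrt{h/n}\,\mathbf G\Pi,\qquad\sigma^i=\sqrt{h/n}\,\mathbf G(\Pi-uu^\top).$$

Projections do not increase the Frobenius norm, so the claims on the diffusions follow by applying (B1) and (B3) to each column of $\mathbf G$. The claims on the drifts follow by averaging.

(ii) The first bound follows from $F-F^i=(g_i-\bar g^i)/n$. Next,

$$C-C^i=(\sigma u)(\sigma u)^\top,\qquad\sigma u=\frac{\sqrt{h(n-1)}}n\,(g_i-\bar g^i),$$

which gives the second bound. Let $q=Pu$. Then $\sigma q=\sigma u$, and $\|q\|^2=\frac n{n-1}P_{ii}\le1$ because $P\Pi=P$. With $c=(1+\sqrt{1-\|q\|^2})^{-1}\le1$ we have $(I-cqq^\top)^2=I-qq^\top$. Thus $\sigma(I-cqq^\top)$ is a factor of $C^i$, and

$$d_{\mathrm B}(C,C^i)^2\le\|\sigma u\|^2\|q\|^2\le4h\rho^2P_{ii}/n.$$

Finally, $\sum_iP_{ii}=\operatorname{rank}\sigma$. □

We now state the main result. Here $W_2(X,X')$ denotes the quadratic Wasserstein distance between the laws of $X$ and $X'$.

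**Theorem 1 (Stability in Bures and trace distance).** *Let $(F,\sigma)$ and $(F',\sigma')$ satisfy Assumption 1 with the same $\mu$ and $L$. Let $w,w'$ be the corresponding solutions of (1), with $\mathscr F_0$-measurable initial data in $L^2$, and let $T>0$. Put $C=\sigma\sigma^\top$, $C'=\sigma'\sigma'^\top$ and*

$$\delta=\sup_x\|F(x)-F'(x)\|,\qquad\tau=\sup_x\|C(x)-C'(x)\|_1,$$

$$\beta(x)=d_{\mathrm B}(C(x),C'(x)),\qquad\beta_s=\|\beta(w_s)\|_{L^2}.$$

*Assume $\delta<\infty$.*

*(a) We have*

$$W_2(w_T,w_T')\le e^{-\kappa T}\|w_0-w_0'\|_{L^2}+\int_0^Te^{-\kappa(T-s)}(\delta+L\beta_s)\,ds+\Big(\int_0^Te^{-2\kappa(T-s)}\beta_s^2\,ds\Big)^{1/2}.\tag{4}$$

*If the two solutions share their Brownian motion, the same bound holds for $\|w_T-w'_T\|_{L^2}$, with $\beta_s$ replaced by $\sup_x\|\sigma(x)-\sigma'(x)\|_F$.*

*(b) Assume $\tau<\infty$, and let $f:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Let $\nabla f$ have modulus $\omega_f$, let $DF$ have modulus $\omega_F$, and let $D\sigma$ and $D\sigma'$ have modulus $\omega_\sigma$. Fix $\nu>0$ with $\nu\ge\kappa$, and set*

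$$\Gamma=1+\frac{L^2}\nu,\qquad\Theta=e^{(\nu-\kappa)T},\qquad\mathcal B^2=\int_0^Te^{-\nu(T-s)}\beta_s^2\,ds,$$

$$M(\varepsilon)^2=\omega_f(\varepsilon)^2+\frac3{\nu^2}\,\omega_F(\varepsilon)^2+\frac{12\Gamma}\nu\,\omega_\sigma(\varepsilon)^2.$$

*Then, for every $\varepsilon>0$,*

$$|\mathbb Ef(w_T)-\mathbb Ef(w_T')|\le e^{-\kappa T}\,\mathbb E\|w_0-w_0'\|+\varphi_\kappa(T)\,\delta+\Theta M(\varepsilon)\Big(\frac{7\varphi_\kappa(T)\,\tau}\varepsilon+45\,\Gamma^{3/2}\mathcal B\Big).\tag{5}$$

If $\kappa>0$, the choice $\nu=\kappa$ gives $\Theta=1$ and $\varphi_\kappa(T)\le1/\kappa$, so the constants are uniform in time. If $\kappa\le0$, one may take $\nu=1/T$.

*Proof.* The proof has six steps. Existence, uniqueness and moment bounds are standard, since all coefficients are Lipschitz.

*Step 1: proof of (a).* Consider a coupling in which $\Delta=w-w'$ has martingale part $\int N_s\,dB_s$, where

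$$\|N_s\|_F\le L\|\Delta_s\|+\zeta_s,\qquad\|\zeta_s\|_{L^2}\le c_s.$$

By Itô's formula and (A1), the function $y(s)=e^{2\kappa s}\mathbb E\|\Delta_s\|^2$ satisfies

$$y'(s)\le2e^{\kappa s}(\delta+Lc_s)\sqrt{y(s)}+e^{2\kappa s}c_s^2.$$

For any $y_*>y(0)+\int_0^Te^{2\kappa s}c_s^2\,ds$, it follows that on $[0,T]$

$$y(t)\le\bar y(t):=y_*+2\int_0^te^{\kappa s}(\delta+Lc_s)\sqrt{y(s)}\,ds.$$

Hence $(\sqrt{\bar y})'\le e^{\kappa t}(\delta+Lc_t)$. Integration bounds $\|\Delta_T\|_{L^2}$ by the right side of (4), with $c_s$ in place of $\beta_s$. This proves the synchronous statement.

For (4), take a grid $(t_k)$ of mesh $\iota$. On $[t_k,t_{k+1})$ drive $w'$ by $O_k\,dB$, where $O_k$ is a measurably chosen orthogonal matrix minimizing $\|\sigma(w_{t_k})-\sigma'(w'_{t_k})O\|_F$. By Lévy's characterization this driving process is a Brownian motion, so $w'$ has the correct law. The maps $C,C'$ are $L$-Lipschitz for $d_{\mathrm B}$. Therefore

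$$\|\sigma(w_s)-\sigma'(w_s')O_k\|_F\le L\|\Delta_s\|+\beta(w_s)+2L\big(\|w_s-w_{t_k}\|+\|w_s'-w_{t_k}'\|\big).$$

We may thus take $c_s=\beta_s+O(\sqrt\iota)$. Letting $\iota\to0$ proves (4).

*Step 2: reductions for (b).* Let $w''$ solve (1) with coefficients $(F,\sigma')$ and initial value $w_0$. The synchronous form of (a), conditioned on $\mathscr F_0$, bounds $|\mathbb Ef(w''_T)-\mathbb Ef(w_T')|$ by the first two terms of (5). We may therefore assume $F'=F$ and $w_0'=w_0$. We may also assume $M:=M(\varepsilon)>0$, by adding to $\omega_f$ a constant that is later sent to zero.

For $\theta\in[0,1]$ put

$$\sigma_\theta=[\sqrt{1-\theta}\,\sigma,\ \sqrt\theta\,\sigma'],\qquad C_\theta=\sigma_\theta\sigma_\theta^\top=(1-\theta)C+\theta C'.$$

The map $\sigma_\theta$ is $L$-Lipschitz and its derivative has modulus $\omega_\sigma$. Let $X^\theta$ solve (1) with coefficients $(F,\sigma_\theta)$, initial value $w_0$ and a common $2m$-dimensional Brownian motion $B$. Then $X^0$ and $X^1$ have the laws of $w$ and $w'$.

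It suffices to treat $F,\sigma,\sigma',f$ that are smooth with bounded derivatives of all positive orders, provided we prove (5) with $\tau$ replaced by

$$\tau_*=\sup_{\theta\in[0,1],\ s\le T}\mathbb E\|(C-C')(X_s^\theta)\|_1.$$

Indeed, convolve these four maps with a smooth probability density supported in the ball of radius $1/k$. This preserves $\mu$, the Lipschitz constants and the moduli, and changes each map uniformly by $O(1/k)$. By (a), the solutions converge in $L^2$, uniformly on $[0,T]$. The function $\beta$ is $2L$-Lipschitz and changes by at most $2L/k$, so $\mathcal B$ converges. Finally, $C-C'$ changes by $O((1+\|x\|)/k)$ in trace norm, and the moments of $X^\theta$ stay bounded. Hence $\limsup_k\tau_*\le\tau$.

*Step 3: differentiation in $\theta$.* Let $u_\theta(s,x)=\mathbb E[f(X_T^\theta)\mid X_s^\theta=x]$. For smooth data as above, $u_\theta$ is a classical solution of

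$$(\partial_s+\mathscr L_\theta)u_\theta=0,\qquad\mathscr L_\theta=-\langle F,\nabla\rangle+\tfrac12\operatorname{tr}(C_\theta\nabla^2).$$

Its spatial derivatives of each positive order are continuous and bounded, uniformly in $\theta$ [15, Ch. 2]. We use these bounds only to justify the computations.

Set $\Phi(\theta)=\mathbb Ef(X_T^\theta)$. Itô's formula for $u_\theta(s,X_s^{\theta'})$ gives

$$\Phi(\theta')-\Phi(\theta)=\frac{\theta'-\theta}2\,\mathbb E\int_0^T\operatorname{tr}\big[(C'-C)\nabla^2u_\theta\big](s,X_s^{\theta'})\,ds.$$

By Step 1, $X_s^{\theta'}\to X_s^\theta$ in $L^2$ as $\theta'\to\theta$. The integrand is continuous with at most quadratic growth, so $\Phi$ is Lipschitz and differentiable.

Fix $\theta\in(0,1)$. Write $X=X^\theta$, $V=e^{\kappa(T-s)}\nabla u_\theta$ and $H=e^{\kappa(T-s)}\nabla^2u_\theta$. Part (a) gives $\|V\|\le1$, and

$$\Phi'(\theta)=\frac12\,\mathbb E\int_0^Te^{-\kappa(T-s)}\operatorname{tr}\big[(C'-C)H\big](s,X_s)\,ds.\tag{6}$$

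*Step 4: splitting the Hessian.* We use Krein's extension theorem ([14]; see also [6]) in the following form. If $H$ is symmetric and $\|Hy\|\le K\|y\|$ on a subspace, then some symmetric $H_0$ with $\|H_0\|\le K$ agrees with $H$ on that subspace. The real case follows from the Hermitian case by taking real parts.

Let $K=13\,\Theta M/\varepsilon$. Let $Q=Q(s,x)$ be the spectral projection of $\sigma_\theta^\top(H^2-K^2I)\sigma_\theta$ for $(0,\infty)$. It is a Borel function of $(s,x)$, and

$$K\|\sigma_\theta Q\|_F\le\|H\sigma_\theta Q\|_F.\tag{7}$$

On the subspace $\sigma_\theta(\ker Q)$ we have $\|Hy\|\le K\|y\|$. Take $H_0$ from Krein's theorem and put $H_1=H-H_0$. Then $H_1\sigma_\theta=H_1\sigma_\theta Q$, so (7) gives

$$\|H_1\sigma_\theta\|_F\le\|H\sigma_\theta Q\|_F+K\|\sigma_\theta Q\|_F\le2\|H\sigma_\theta Q\|_F.$$

Choose factors $N,N'$ of $C(x),C'(x)$ with $\|N-N'\|_F=\beta(x)$. Since $H_1$ is symmetric,

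$$\operatorname{tr}[(C'-C)H_1]=\langle N'-N,\ H_1(N+N')\rangle_F.$$

Also $(1-\theta)\|H_1N\|_F^2+\theta\|H_1N'\|_F^2=\|H_1\sigma_\theta\|_F^2$. By Cauchy–Schwarz, $\|H_1(N+N')\|_F\le\|H_1\sigma_\theta\|_F/\sqrt{\theta(1-\theta)}$. We obtain the pointwise inequality

$$\big|\operatorname{tr}[(C'-C)H]\big|\le K\|C-C'\|_1+\frac{2\beta}{\sqrt{\theta(1-\theta)}}\,\|H\sigma_\theta Q\|_F.\tag{8}$$

*Step 5: the energy of the large part.* Write

$$Y_s=V(s,X_s),\qquad Z_s=(H\sigma_\theta)(s,X_s),\qquad Q_s=Q(s,X_s),$$

and let $\mathcal I[\xi]=\mathbb E\int_0^Te^{-\nu(T-s)}\xi_s\,ds$. We claim that

$$\mathcal E:=\mathcal I\big[\|ZQ\|_F^2\big]\le8\Gamma M^2.\tag{9}$$

By conditioning, we may assume in this step that $w_0$ is deterministic. All moments are then finite, so $\mathcal E<\infty$ and the stochastic integrals below are martingales. If $\operatorname{dr}\xi$ denotes the drift of an Itô process $\xi$, then

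$$\mathbb E\xi_T-e^{-\nu T}\xi_0=\mathcal I[\operatorname{dr}\xi+\nu\xi],\qquad\nu\,\mathcal I[1]=1-e^{-\nu T}.\tag{10}$$

Put $A_s=DF(X_s)$ and $G_s=D\sigma_\theta(X_s)$, and let $G_s^*$ be the adjoint of $G_s$. Differentiating the backward equation in $x$ and applying Itô's formula gives

$$dY=\big[(A^\top-\kappa I)Y-G^*Z\big]\,ds+Z\,dB,\qquad Y_T=\nabla f(X_T).\tag{11}$$

Here $\langle y,(A^\top-\kappa I)y\rangle\ge\frac12L^2\|y\|^2$ for all $y$, and $\|G^*\|\le L$.

*The coupling.* Let $p=1/(4\Gamma)$, so that $p\le\frac14$ and $pL^2\le\nu/4$. Take an independent Brownian motion $B^\circ$ and define

$$d\tilde B=(I-pQ_s)\,dB+\sqrt{p(2-p)}\,Q_s\,dB^\circ.$$

Since $(I-pQ)^2+p(2-p)Q=I$, the process $\tilde B$ is a Brownian motion. Let $\tilde X$ solve the same equation as $X$, from the same point, driven by $\tilde B$. Define $\tilde Y,\tilde Z,\tilde A,\tilde G$ along $\tilde X$. They satisfy (11) with $\tilde B$ in place of $B$.

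For adapted matrices $N,\tilde N$, the total quadratic variation of $\int N\,dB-\int\tilde N\,d\tilde B$ has density

$$\mathcal Q(N,\tilde N)=\|N-\tilde N\|_F^2+2p\langle NQ,\tilde NQ\rangle_F.$$

We have $2\langle NQ,\tilde NQ\rangle_F=2\|NQ\|_F^2+2\langle NQ,(\tilde N-N)Q\rangle_F$. Therefore

$$(1-p)\|N-\tilde N\|_F^2+p\|NQ\|_F^2\le\mathcal Q(N,\tilde N)\le(1+p)\|N-\tilde N\|_F^2+3p\|NQ\|_F^2.\tag{12}$$

We apply the upper bound to $X-\tilde X$ and the lower bound to $Y-\tilde Y$.

*The distance between the two copies.* Define

$$\Delta_s=\frac{e^{(\nu-\kappa)(T-s)}}\varepsilon(X_s-\tilde X_s),\qquad\lambda=1+\|\Delta\|^2,\qquad j=\frac{3p}{169M^2}\|ZQ\|_F^2,\qquad J=\mathcal I[j].$$

Let $\chi^2$ be the density of the total quadratic variation of $\Delta$. By (12), (7) and the choice of $K$,

$$\chi^2\le(1+p)L^2\|\Delta\|^2+j.$$

Together with (A1), this gives

$$\operatorname{dr}\|\Delta\|^2\le-2(\nu-\kappa+\mu)\|\Delta\|^2+\chi^2\le-\tfrac74\nu\|\Delta\|^2+j.$$

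Applying (10) to $\|\Delta\|^2$, we get

$$\mathbb E\lambda_T\le1+J,\qquad\nu\,\mathcal I\big[\|\Delta\|^2\big]\le\tfrac43J,\qquad\nu\,\mathcal I[\lambda]\le1+\tfrac43J.\tag{13}$$

*A weighted bound for $Z$.* Let $U=1-\|Y\|^2\in[0,1]$. By (11),

$$\operatorname{dr}U\le-\big(\|Z\|_F-L\|Y\|\big)^2\le-\tfrac12\|Z\|_F^2+L^2.$$

The covariation density of $U$ and $\lambda$ is at most

$$4\|Z\|_F\|\Delta\|\chi\le\tfrac14\lambda\|Z\|_F^2+16\chi^2\le\tfrac14\lambda\|Z\|_F^2+20L^2\|\Delta\|^2+16j.$$

Moreover $U(\operatorname{dr}\lambda+\nu\lambda)\le\nu+j$. The product rule yields

$$\operatorname{dr}(U\lambda)+\nu U\lambda\le-\tfrac14\lambda\|Z\|_F^2+\nu\Gamma+21L^2\|\Delta\|^2+17j.$$

Now use (10), (13), $U_T\lambda_T\ge0$ and $U_0\lambda_0\le1$:

$$\tfrac14\,\mathcal I\big[\lambda\|Z\|_F^2\big]\le e^{-\nu T}+\Gamma(1-e^{-\nu T})+\Big(17+\frac{28L^2}\nu\Big)J\le\Gamma(1+28J).\tag{14}$$

*The difference of the gradients.* Let $\hat Y=Y-\tilde Y$ and $\hat Z=Z-\tilde Z$. The drift of $\hat Y$ is $(\tilde A^\top-\kappa I)\hat Y-\tilde G^*\hat Z+\mathsf e$, where

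$$\mathsf e=(A-\tilde A)^\top Y-(G-\tilde G)^*Z.$$

Since $\nu\ge\kappa$, we have $\|X-\tilde X\|\le\varepsilon\|\Delta\|$. Hence (3) gives

$$\|\mathsf e\|^2\le2\lambda\big(\omega_F(\varepsilon)^2+\omega_\sigma(\varepsilon)^2\|Z\|_F^2\big),\qquad\|\hat Y_T\|^2\le\omega_f(\varepsilon)^2\lambda_T.$$

By the lower bound in (12),

$$\begin{aligned}\operatorname{dr}\|\hat Y\|^2&\ge L^2\|\hat Y\|^2-2L\|\hat Y\|\|\hat Z\|_F+(1-p)\|\hat Z\|_F^2+p\|ZQ\|_F^2-2\|\hat Y\|\|\mathsf e\|\\&\ge-\Big(\frac{pL^2}{1-p}+\frac{2\nu}3\Big)\|\hat Y\|^2+p\|ZQ\|_F^2-\frac3{2\nu}\|\mathsf e\|^2.\end{aligned}$$

The coefficient in parentheses is at most $\nu$, and $\hat Y_0=0$. Combining (10), (13) and (14), we find

$$p\,\mathcal E\le\omega_f(\varepsilon)^2\,\mathbb E\lambda_T+\frac3\nu\Big(\omega_F(\varepsilon)^2\,\mathcal I[\lambda]+\omega_\sigma(\varepsilon)^2\,\mathcal I\big[\lambda\|Z\|_F^2\big]\Big)\le M^2(1+28J).$$

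By the definition of $j$, we have $28M^2J=\frac{84}{169}p\,\mathcal E\le\frac12p\,\mathcal E$. Thus $\mathcal E\le2M^2/p$, which is (9).

*Step 6: conclusion.* For a function $y$ on $[0,T]$ put $\|y\|_*^2=\int_0^Te^{-(2\kappa-\nu)(T-s)}y_s^2\,ds$. Let $\beta_s^\theta=\|\beta(X_s^\theta)\|_{L^2}$, so that $\beta_s^0=\beta_s$. By (6), (8), (9) and Cauchy–Schwarz,

$$|\Phi'(\theta)|\le\tfrac12K\tau_*\,\varphi_\kappa(T)+\frac{\sqrt{8\Gamma}\,M}{\sqrt{\theta(1-\theta)}}\,\|\beta^\theta\|_*.\tag{15}$$

It remains to compare $\beta^\theta$ with $\beta^0$. Let $N,N'$ be optimal factors of $C,C'$. Then $[\sqrt{1-\theta}N,\sqrt\theta N]$ and $[\sqrt{1-\theta}N,\sqrt\theta N']$ are factors of $C$ and $C_\theta$, so $d_{\mathrm B}(C,C_\theta)\le\beta$. Since $\beta$ is $2L$-Lipschitz, (4) gives

$$\beta_t^\theta\le\beta_t+2L^2\int_0^te^{-\kappa(t-s)}\beta_s\,ds+2L\Big(\int_0^te^{-2\kappa(t-s)}\beta_s^2\,ds\Big)^{1/2}.$$

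Multiply by $e^{-(\kappa-\nu/2)(T-t)}$ and express the right side through $e^{-(\kappa-\nu/2)(T-s)}\beta_s$. The two kernels become $e^{-\nu(t-s)/2}$ and $e^{-\nu(t-s)}$. Young's convolution inequality gives

$$\|\beta^\theta\|_*\le\Big(1+\frac{4L^2}\nu+\frac{2L}{\sqrt\nu}\Big)\|\beta^0\|_*\le5\Gamma\,\Theta\,\mathcal B.$$

Insert this in (15) and integrate over $\theta$. Since $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$ and $5\pi\sqrt8<45$, we obtain (5). □

**Remark 2 (Special cases and comparison).**

1. *The theorem of [17].* Let $\varsigma=\sup_x\|\Sigma_S(x)-\Sigma_{S'}(x)\|_F$. The synchronous form of (a), conditioned on $\mathscr F_0$, gives
$$\mathbb E\|w_T-w_T'\|\le e^{-\kappa T}\mathbb E\|w_0-w_0'\|+\varphi_\kappa(T)(\delta+\eta L_\Sigma\varsigma)+\varsigma\sqrt{\eta\,\varphi_{2\kappa}(T)}.$$
In [17, Theorem 1] the last term is $\varsigma\sqrt{2\eta\varphi_\kappa(T)(e^{-\kappa T}+\mu_+\varphi_\kappa(T))}$, where $\mu_+=\max(\mu,0)$. That term is at least $\sqrt2$ times ours, because $\varphi_{2\kappa}(T)=\frac12(1+e^{-\kappa T})\varphi_\kappa(T)$ and $e^{-\kappa T}+\mu_+\varphi_\kappa(T)\ge\max(1,e^{-\kappa T})$.

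2. *Hölder derivatives.* Let $\kappa>0$, $w_0=w_0'$ and $\bar\beta=\sup_s\beta_s<\infty$. If the three moduli are multiples of $s^\alpha$ with $0\le\alpha\le1$, the choice $\varepsilon=\tau/\bar\beta$ gives
$$\sup_T|\mathbb Ef(w_T)-\mathbb Ef(w_T')|\le\delta/\kappa+O\big(\bar\beta^{\,1-\alpha}\tau^\alpha\big).$$
The constant does not depend on $d$ or $m$. In Proposition 1, $\bar\beta=O(n^{-1/2})$ while $\tau=O(n^{-1})$.

3. *No coupling bound can replace (b).* Take $d=1$, $\mu_0=1$, $w_0=0$ and $l_0(w,z)=-zw$ in (2). For $S=(1,\dots,1)$ the solution is deterministic. After one sample is changed to $-1$, it is Gaussian with variance $4h\varphi_2(T)(n-1)/n^2$. For $T\ge1$, every coupling therefore has $\mathbb E|w_T-w_T'|$ at least a constant times $\sqrt{h/n}$, although the data-fit loss is linear.

## 3 Consequences for stability and generalization

Throughout this section Assumption 2 holds, and $w$ follows (2) from a deterministic point $w_0$. Thus $L=\ell_0\sqrt h$ and $\kappa=\mu-\frac12h\ell_0^2$. With $\nu,\Gamma,\Theta$ as in Theorem 1, define for $r\ge1$

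$$\Lambda(r)=\frac{4\rho^2\varphi_\kappa(T)}n+\frac{c_*\rho^2}{\nu n}\Big[h\ell_0+\sqrt{\frac{hr}\nu}\;\omega\Big(\rho\sqrt{\frac h{\nu r}}\Big)\Big],\qquad c_*=410\,\Theta^2\Gamma^2\sqrt{1+4h\nu}.$$

Let $w^i$ solve (1) with coefficients $(F^i,\sigma^i)$ from $w_0$, and put

$$\gamma_i(S)=\sup_z\big|\mathbb E\,l_0(w_T,z)-\mathbb E\,l_0(w^i_T,z)\big|,$$

where the expectations are over the Brownian motion only.

**Corollary 1 (Uniform and average stability).** *For every dataset $S$,*

$$\max_i\gamma_i(S)\le\tfrac12\Lambda(n),\qquad\frac1n\sum_i\gamma_i(S)\le\tfrac12\Lambda(\min(d,n)).$$

*In particular, the solutions $w,w'$ on two datasets that differ in one sample satisfy*

$$\sup_z|\mathbb E\,l_0(w_T,z)-\mathbb E\,l_0(w_T',z)|\le\Lambda(n).$$

The last statement is uniform stability of the data-fit loss in the sense of [11].

*Proof.* Apply Theorem 1(b) to $(F,\sigma)$ and $(F^i,\sigma^i)$, with $f=l_0(\cdot,z)/\rho$, $\omega_f(s)=\ell_0s/\rho$ and $\varepsilon=\rho\sqrt{h/(\nu r)}$. Denote the corresponding value of $\mathcal B$ by $\mathcal B_i$. Proposition 1 gives

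$$\mathcal B_i^2\le\frac{4h\rho^2}n\int_0^Te^{-\nu(T-s)}\,\mathbb EP_{ii}(w_s)\,ds.$$

All the leverage scores are evaluated along the same process $w$. Hence $\frac{2\rho}n\sqrt{hr/\nu}$ bounds $\max_i\mathcal B_i$ when $r=n$, and bounds $\frac1n\sum_i\mathcal B_i$ when $r=\min(d,n)$.

Since $\varphi_\kappa(T)\le\Theta/\nu$, we also have $7\varphi_\kappa(T)\tau/\varepsilon\le28\,\Theta\frac\rho n\sqrt{hr/\nu}$. The last parenthesis in (5), maximized or averaged over $i$ respectively, is thus at most $118\,\Theta\Gamma^{3/2}\frac\rho n\sqrt{hr/\nu}$. Finally,

$$M(\varepsilon)\le\ell_0\sqrt{\frac h{\nu r}}+\frac{\omega(\varepsilon)}\nu\sqrt{3\Gamma(1+4h\nu)}.$$

Multiply (5) by $\rho$ and use $118\sqrt3<205$. The last statement follows because two datasets differing only in sample $i$ have the same process $w^i$. □

For $S\sim\mathscr D^n$ independent of $B$, let $\operatorname{gap}_T=\mathbb E[R(w_T)-\hat R_S(w_T)]$.

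**Corollary 2 (Expected generalization gap).** *We have $|\operatorname{gap}_T|\le\Lambda(\min(d,n))$.*

*Proof.* Write $R-\hat R_S=\frac1n\sum_if_i$, where $f_i=\mathbb E_zl_0(\cdot,z)-l_0(\cdot,z_i)$. The diffusions are bounded and the drifts grow at most linearly, uniformly in $S$, so (B1) ensures integrability. Since $w_T^i$ is independent of $z_i$, we have $\mathbb Ef_i(w_T^i)=0$. Conditionally on $S$, the expectations of $f_i(w_T)$ and $f_i(w_T^i)$ differ by at most $2\gamma_i(S)$. Average over $i$ and apply Corollary 1. □

**Corollary 3 (Time-uniform rates).** *Let $\kappa>0$ and $\omega(s)=\ell_1s^\alpha$, with $0\le\alpha\le1$. Then, with $\nu=\kappa$ and $\Theta=1$ in $c_*$,*

$$\sup_T|\operatorname{gap}_T|\le\frac{\rho^2}{\kappa n}\Big[4+c_*h\ell_0+c_*\ell_1\rho^\alpha\Big(\frac h\kappa\Big)^{\frac{1+\alpha}2}\min(d,n)^{\frac{1-\alpha}2}\Big].$$

*For $\alpha=1$, both the gap and the uniform stability constant are $O(1/n)$, independently of $d$ and $T$.*

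*Proof.* Substitute $\omega$ into $\Lambda$ and use $\varphi_\kappa\le1/\kappa$. □

We next show that the dependence on $\omega$ is exact. Given a modulus $\omega\le1$, let $\mathcal P(d,\omega)$ be the class of problems $(\mathscr Z,\mathscr D,l_0)$ on $\mathbb R^d$ in which $l_0(\cdot,z)$ is convex and Assumption 2 holds with $\mu=\mu_0=1$, $\rho=2$, $\ell_0=1$ and modulus $\omega$. We take $w_0=0$. The Hessians of $l_0$ lie between $0$ and $I$, so $\omega\equiv1$ imposes no restriction.

**Theorem 2 (Exact worst-case order).** *There are absolute constants $c_1,c_2>0$ with the following property. For all $n\ge2$, $d\ge1$, $0<h\le1$, $T\ge1$ and all moduli $\omega\le1$, with $r=\min(d,n)$,*

$$\frac{c_1}n\Big(1+\sqrt{hr}\;\omega\big(\sqrt{h/r}\big)\Big)\le\sup_{\mathcal P(d,\omega)}|\operatorname{gap}_T|\le\frac{c_2}n\Big(1+\sqrt{hr}\;\omega\big(\sqrt{h/r}\big)\Big).$$

*Proof.* Here $\kappa\in[\frac12,1]$. With $\nu=\kappa$ we have $\Gamma\le3$, and the upper bound follows from Corollary 2 and (3).

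For the lower bound, first take $l_0(w,z)=-z\langle e_1,w\rangle$ with $z$ uniform on $\{-1,1\}$. If $\bar z$ is the sample mean, then $\operatorname{gap}_T=\varphi_1(T)\,\mathbb E\bar z^2\ge0.6/n$. This settles the case $r<208$. For $r\ge208$ it remains to find a problem whose gap is at least a constant times $\sqrt{hr}\,\omega(\sqrt{h/r})/n$. In the example below, a frequently sampled coordinate receives more noise, and a nonlinear drift turns the extra variance into a shift of its mean.

*Step 1: the example.* Let

$$k=\lfloor r/8\rfloor\ge26,\qquad\varepsilon=\sqrt{h/k},\qquad a=\omega(\varepsilon)/2000.$$

Let $\mathsf N$ be the standard normal distribution function, let $\psi(x)=\mathsf N(x+1)$, and let $\Psi$ be a primitive of $\psi$. Then $0\le\psi\le1$, $0\le\psi'\le1$ and $|\psi''|\le1$. Write $w^{(j)}$ for the coordinates of $w$. For $z$ uniform on $\{1,\dots,k\}$, set

$$l_0(w,z)=-w^{(z)}+\frac1k\sum_{j=1}^kw^{(j)}+a\varepsilon^2\sum_{j=1}^k\Psi\big(w^{(j)}/\varepsilon\big).$$

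The gradient has norm at most $1+a\varepsilon\sqrt k\le2$. The Hessian is diagonal and lies between $0$ and $aI$. It has modulus $a\min(1,s/\varepsilon)$, which is at most $\omega(s)$ by (3). The problem therefore belongs to $\mathcal P(d,\omega)$.

*Step 2: reduction to one coordinate.* Let $\hat p_j$ be the frequency of $j$ in $S$. Then $R(w)-\hat R_S(w)=\sum_j(\hat p_j-1/k)w^{(j)}$. On the first $k$ coordinates the noise covariance is $h(\operatorname{diag}\hat p-\hat p\hat p^\top)$. Put $\xi=k\hat p_1\in[0,k]$. Given $S$, the process $w^{(1)}/\varepsilon$ has the law of the solution of

$$dx_t^\xi=\big(\gamma(\xi-1)-x_t^\xi-a\psi(x_t^\xi)\big)\,dt+s(\xi)\,dW_t,\qquad x_0^\xi=0.$$

Here $\gamma=1/(k\varepsilon)$, $s(\xi)=\sqrt{\xi(1-\xi/k)}$, and $W$ is a scalar Brownian motion independent of $\xi$. We have $\mathbb E\xi=1$ and $v:=\operatorname{Var}\xi=(k-1)/n\le\frac18$.

Let $x^1$ be the solution for the parameter value $1$, driven by the same $W$. It is independent of $\xi$. By symmetry, $\operatorname{gap}_T=\varepsilon\,\mathbb E[(\xi-1)x_T^\xi]$. Variation of constants gives

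$$\frac{\operatorname{gap}_T}\varepsilon=\gamma v\,\varphi_1(T)+a\int_0^Te^{-(T-t)}\,\mathbb E\big[(\xi-1)\big(\psi(x_t^1)-\psi(x_t^\xi)\big)\big]\,dt.\tag{16}$$

*Step 3: Gaussian approximation.* Let $O_t=\int_0^te^{-(t-u)}dW_u$, which has variance $v_t=\frac12(1-e^{-2t})$. Write $x_t^\xi=s(\xi)O_t+y_t^\xi$. We have

$$s(\xi)^2-s(1)^2=(\xi-1)\Big(1-\frac{\xi+1}k\Big),\qquad s(1)^2\ge\frac12.\tag{17}$$

Hence $\mathbb E_W|(s(\xi)-s(1))O_t|\le|\xi-1|$.

Variation of constants gives $|y_t^1|\le a$. It also shows that $m_\xi=\sup_{t\le T}\mathbb E_W|y_t^\xi-y_t^1|$ satisfies

$$m_\xi\le\gamma|\xi-1|+a\big(m_\xi+|\xi-1|\big),$$

so $m_\xi\le2(\gamma+a)|\xi-1|$. By the bounds on $\psi'$ and $\psi''$, the differences $\psi(x_t^1)-\psi(x_t^\xi)$ and $\psi(s(1)O_t)-\psi(s(\xi)O_t)$ are within $|y_t^\xi-y_t^1|+a|(s(\xi)-s(1))O_t|$ of each other.

Let $g(u)=-\mathsf N((1+u)^{-1/2})$. The mean of $\psi$ under a centered Gaussian law of variance $u$ is $-g(u)$. Therefore

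$$\Big|\mathbb E_W\big[\psi(x_t^1)-\psi(x_t^\xi)\big]-\big[g(s(\xi)^2v_t)-g(s(1)^2v_t)\big]\Big|\le(2\gamma+3a)|\xi-1|.\tag{18}$$

*Step 4: the main term.* The derivative

$$g'(u)=\tfrac12(1+u)^{-3/2}\,\mathsf N'\big((1+u)^{-1/2}\big)$$

lies in $[0,\frac15]$ for $u\ge0$, and is at least $\frac1{25}$ for $u\le1$. By (17) and the mean value theorem,

$$(\xi-1)\big[g(s(\xi)^2v_t)-g(s(1)^2v_t)\big]\ge v_t(\xi-1)^2\Big(\frac{1-3/k}{25}\,\mathbf 1_{\{\xi\le2\}}-\frac1{5k}\Big).$$

A binomial variable of variance $\mathsf v$ has fourth central moment at most $\mathsf v+3\mathsf v^2$. Since $n\hat p_1$ has variance at least $1$, we get $\mathbb E(\xi-1)^4\le4v^2$. Thus $\mathbb E[(\xi-1)^2\mathbf 1_{\{\xi\le2\}}]\ge v-4v^2\ge v/2$. The right side of the last display therefore has expectation at least $v_tv(1-13/k)/50\ge v_tv/100$.

Insert this and (18) into (16), and use $\int_0^Te^{-(T-t)}v_t\,dt=\frac12\varphi_1(T)^2$. Since $\varphi_1(T)\ge0.6$ and $a\le1/2000$,

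$$\frac{\operatorname{gap}_T}\varepsilon\ge v\,\varphi_1(T)\Big(\gamma(1-2a)+\frac{a\,\varphi_1(T)}{200}-3a^2\Big)\ge9\cdot10^{-4}\,av.$$

Finally, $\varepsilon\ge\sqrt{h/r}$ and $k-1\ge r/9$. Hence $\operatorname{gap}_T\ge5\cdot10^{-8}\sqrt{hr}\,\omega(\sqrt{h/r})/n$. □

**Remark 3 (Worked example: regularized logistic regression).** Let $l_0(w,(x,y))=\log(1+e^{-y\langle x,w\rangle})$, with $\|x\|\le X$, $y=\pm1$ and $0<\mu_0\le X^2$. Assumption 2 holds with

$$\mu=\mu_0,\qquad\rho=X,\qquad\ell_0=X^2/4,\qquad\omega(s)=\ell_1s,\quad\ell_1=X^3/(6\sqrt3).$$

As in [17], take $\eta=16\vartheta b\mu_0/X^4$ with $0<\vartheta\le1$. For $\nu=\kappa$ we then have $\kappa\ge\mu_0/2$, $\Gamma\le3$, $h\nu\le16$, $h\ell_0\le4\vartheta$ and $h\rho\ell_1/\nu\le4\vartheta$. Corollary 3 gives

$$\sup_T|\operatorname{gap}_T|\le\frac{8X^2}{\mu_0n}\,(1+c\,\vartheta)$$

with an absolute constant $c$, in every dimension. The bound of [17, Remark 4] is $4X^2/(\mu_0n)+59\sqrt{\vartheta/n}$.

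## 4 Discussion and limitations

Removing a sample changes the noise covariance by $O(1/n)$ in trace norm. In Bures distance the change is $O(\sqrt{\min(d,n)}/n)$ on average. Theorem 1(b) interpolates between these two quantities, and their ratio selects the length $\sqrt{h/\min(d,n)}$. In the normalized class, Theorem 2 shows that the worst-case gap depends on the modulus of the Hessian only through its value at this length.

**Relation with discrete SGD.** On $\mathcal P(d,\omega)$, a mini-batch step with $\eta\le\frac12$ is a $(1-\eta)$-contraction. Under the coupling of [11], the differing sample adds at most $2\rho\eta/n$ per step to the expected distance. The gap of SGD is therefore at most $2\rho^2/n=8/n$, for every $\omega$. By Theorem 2, the SDE has this order over the whole class exactly when $\sqrt{hr}\,\omega(\sqrt{h/r})$ stays bounded. For $\omega\equiv1$ and $d\ge n$, its worst-case gap has order $1/n+\sqrt{h/n}$. The $n^{-1/2}$ term of [17] is thus a property of the law of the SDE, and no choice of coupling removes it.

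**Comparison of the bounds.** Table 1 lists the time-uniform rates.

Table 1: Generalization gap for regularized convex losses with normalized constants, where $h=\eta/b\le1$ and $r=\min(d,n)$.

| Result | Additional hypothesis | Gap |
|---|---|---|
| [11], SGD | $\eta\le1/2$ | $O(1/n)$ |
| [17], SDE | none | $O(1/n+\sqrt{h/n})$ |
| [17], SDE | uniform non-degeneracy, $d<n$, $h\lesssim1/d$ | at best $O((1+\sqrt{hd})/n)$ |
| Theorem 2 | none | exact order $(1+\sqrt{hr})/n$ |
| Theorem 2 | $\alpha$-Hölder Hessian | exact order $(1+h^{(1+\alpha)/2}r^{(1-\alpha)/2})/n$ |
| Theorem 2 | Lipschitz Hessian | exact order $1/n$ |

The results have the following limitations.

- The numerical constants in Theorem 1(b) and its corollaries are large. For moderate $n$, part (a) may give the smaller bound.
- For $\kappa<0$, the bound $\Lambda$ contains the factor $e^{2|\kappa|T}$. We do not claim that its dependence on $T$, or on $\kappa$ as $\kappa\downarrow0$, is optimal.
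- Time-uniform bounds under dissipativity alone are not treated.

## Conclusions

We proved a dimension-free stability theorem for degenerate diffusions, in which the regularity of the coefficients determines how the Bures and trace distances between the covariances combine. For gradient-covariance noise it gives the exact order of the worst-case generalization gap on regularized convex problems, for every modulus of the Hessian. The SDE attains the rate $1/n$ of SGD in every dimension when the Hessian is Lipschitz. With only a Lipschitz gradient, $n^{-1/2}$ is the best possible dimension-free rate.
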